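# Latent Correlations of High-Dimensional Binary Data without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary features obtained by thresholding a linear factor model in which the law of the factors and the law of every error are unknown. A single two-by-two table then says nothing about the latent correlation. We show that many features taken together do determine it, provided that neither loading direction is isolated in a simple geometric sense. We then develop a polynomial-time moment estimator for smooth error laws and diverse loadings. The number of features may be any positive power of the sample size $n$. For laws with Gaussian-type tails, the estimator attains the optimal exponent. In particular, at a probit model the best distribution-free rate for the correlation of features $j$ and $k$ is $n^{-\min(\lambda_j,\lambda_k,1/2)}$, up to an arbitrarily small power of $n$, where $\lambda_j$ and $\lambda_k$ are the communalities. Normality can therefore be dropped at no cost in the exponent exactly when both communalities are at least one half.

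## 1. Introduction

Binary features are often regarded as thresholded continuous variables, whose correlations are the quantities of interest. Pearson (1900) estimated such a latent correlation under normality, and Yule (1912) objected that this assumption is arbitrary. Grønneberg, Moss and Foldnes (2020) made the objection precise: without distributional restrictions, the table of two features does not constrain their latent correlation. See also Moss and Grønneberg (2023). Shi, Gao, Pan and Wang (2024) used Pearson's moment equations to estimate a high-dimensional factor model, and proved consistency when the dimension $p$ grows more slowly than $n^{1/2}$. They asked whether normality and the restriction on $p$ can be removed.

Existing results cover parts of this question. Cui and Xu (2026) leave the factor law unknown and bound the identification ambiguity by $C\exp\{-c(\log p)^2\}$, but their link function, and hence the error law, is specified. Douglas (2001) and He (2024) allow unknown links with one factor, whose scale is fixed by convention. Feng (2023) estimates the conditional means in a general nonlinear factor model, where no linear latent structure is recovered. Kruskal and Shepard (1974) and Lyu and Fu (2022) remove unknown distortions of linear indices that are observed as continuous variables. To our knowledge, no earlier result estimates the latent correlations of binary data when the factor and error laws are all unknown.

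This article makes three contributions. First, we give a geometric condition that identifies the latent correlations, and we characterize exactly when a communality is identified. Second, we construct an estimator that adapts to the unknown tails. It also yields the loading subspace, the error variances and the common components. Its error bound contains no term in $p$ once $p$ is a positive power of $n$. Third, we prove a matching lower bound at the probit model, which remains valid even if the factors are observed.

Several ideas are borrowed. Recovering factors from the tail $\sigma$-field follows Ellis and Junker (1997), and our functional equation is of the kind used by Lyu and Fu (2022). We compare subjects through their products with other subjects, as in Zhang, Levina and Zhu (2017) and Feng (2023). Moments of a few responses given the remaining ones also appear in Cui and Xu (2026). The derivative ratio in Section 2.3 is from Horowitz (2001). With an observed regressor, the recovery of error moments from binary responses is due to Lewbel (1997), and the role of relative tail thickness to Khan and Tamer (2010).

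Two further devices deal with the fact that our regressor is latent. Products of responses from disjoint sets of features remove the error in locating a subject to any order, without knowledge of a link. In addition, an extreme subject can be located through features nearly orthogonal to it, whose links are needed only on a central range.

Section 2 presents the model, the estimator and the theorems. Section 3 discusses what remains open. The proofs are in Appendix A, with supporting calculations in Appendix B.

## 2. Methodology

### 2.1. A Distribution-Free Factor Model

We observe independent and identically distributed vectors $Y_i=(Y_{i1},\ldots,Y_{ip})^\top$, $1\le i\le n$, with
$$Y_{ij}=I(e_{ij}>c_j),\qquad e_{ij}=b_j^\top Z_i+\varepsilon_{ij}.\tag{1}$$
Here $Z_i\in\mathbb R^d$ and $\varepsilon_{i1},\ldots,\varepsilon_{ip}$ are mutually independent and centred, $\operatorname{cov}(Z_i)=I_d$, and $\operatorname{var}(e_{ij})=1$. The error law may differ across features.

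Let $B=(b_1,\ldots,b_p)^\top$ and $\Gamma=BB^\top=(\gamma_{jk})$. For $j\ne k$, the latent correlation is $\sigma_{jk}=\gamma_{jk}$. The *communality* of feature $j$ is $\lambda_j=\gamma_{jj}\in(0,1)$, and its error variance is $\tau_j^2=1-\lambda_j$.

Put $u_j=b_j/\|b_j\|$ and $\xi_{ij}=(c_j-\varepsilon_{ij})/\|b_j\|$. Let $F_j$ be the distribution function of $\xi_{ij}$, assumed continuous. Then
$$Y_{ij}=I(u_j^\top Z_i>\xi_{ij}),\qquad P_j(z):=P(Y_{ij}=1\mid Z_i=z)=F_j(u_j^\top z).\tag{2}$$
Conversely, take any factor law with nonsingular covariance $V$, any unit vectors $u_j$, and any independent $\xi_{ij}$ with variances $v_j\in(0,\infty)$. After standardization, (2) becomes a model of the form (1) with
$$\gamma_{jk}=\frac{u_j^\top Vu_k}{\{(u_j^\top Vu_j+v_j)(u_k^\top Vu_k+v_k)\}^{1/2}}.\tag{3}$$
We may therefore estimate $u_j$, $v_j$ and $V$ in any affine coordinate system for the factors.

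### 2.2. Asymptotic Identifiability

Consider first an infinite sequence of features. Call a model *regular* if it has the following properties.

- The factor has a positive density on $\mathbb R^d$.
- Every $F_j$ is continuous and strictly increasing.
- Every subsequence of $(F_j)$ has a further subsequence converging uniformly to a strictly increasing distribution function.
- The limit points of $(u_j)$ span $\mathbb R^d$.

A quantity is *identified* if it is the same in all regular models, of any dimension, that give the same law of $(Y_{ij})_{j\ge1}$. Call feature $j$ *isolated* if $u_j$ is not in the span of $\{u_k:u_k\ne\pm u_j\}$. The following theorem, proved in Appendix A.1, shows that isolation is the only obstacle.

**Theorem 1.** *In a regular model the following hold.*

1. *The dimension $d$ is identified. So is the joint law of the variables $e_{ij}$ over the non-isolated features, together with their communalities. In particular, $\sigma_{jk}$ is identified if neither $j$ nor $k$ is isolated.*
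2. *If $j$ is isolated, then $\lambda_j$ is identified if and only if $\xi_{ij}$ has the same law as $u_j^\top Z_i$. In that case $\lambda_j=1/2$.*

Every feature is isolated when $d=1$, and also when each feature loads on a single factor. No feature is isolated when $d\ge2$ and some $d+1$ directions are in general position. Thus cross-loadings can take the place of normality.

### 2.3. A Moment Estimator

From now on $d\ge2$ is fixed and known. Choose a small $\kappa>0$ and set
$$h=n^{-\kappa},\qquad s=\lceil1/\kappa\rceil,\qquad R=\exp(\sqrt{\log n}).$$
Write $\mathbb B(x,r)$ for a closed Euclidean ball.

Assign features $d+2,\ldots,p$ independently and uniformly to three groups. We run the procedure three times, with each group in turn as $\mathcal G$ and all other features as $\mathcal J$. Every pair $(j,k)$ lies in $\mathcal J$ in some run, and the first such run supplies its estimate.

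**Stage 1 (cells).** Set aside the first $\lceil\sqrt n\rceil$ subjects as references. For every other subject $i$, let $W_i$ be the vector with entries $|\mathcal G|^{-1}\sum_{j\in\mathcal G}Y_{ij}Y_{rj}$, indexed by the references $r$. Take a maximal $h^2$-separated subset of the $W_i$ in the maximum norm, and call its members centres. Attach each non-reference subject to a nearest centre. This gives cells $\ell$ of sizes $n_\ell$. For $S\subset\mathcal J$, let $M_\ell(S)$ be the average of $\prod_{j\in S}Y_{ij}$ over cell $\ell$, with $M_\ell(\emptyset)=1$.

**Stage 2 (synthetic subjects).** Let $A\subset\mathcal J$ contain $d$ features, and let $w\in[0,1]^A$. We combine cells to imitate one subject whose response probabilities on $A$ equal $w$.

Call a positive integer $N$ feasible if there are weights $\omega_\ell$ with two properties. They are carried by cells with $n_\ell\ge N$ whose centres lie within $Rh$ of one common centre. They also satisfy
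$$\sum_\ell\omega_\ell=1,\qquad\sum_\ell|\omega_\ell|\le R,\qquad\Big|\sum_\ell\omega_\ell\{M_\ell(S\cup\{a\})-w_aM_\ell(S)\}\Big|\le\frac{R^2}{\sqrt N}\tag{4}$$
for all $a\in A$ and all $S\subset\mathcal J\setminus A$ with $|S|<s$. The value $N=1$ is always feasible. Let $N(A,w)$ be the largest feasible value. With corresponding weights, put $\widehat P_j(A,w)=\sum_\ell\omega_\ell M_\ell(\{j\})$ for $j\in\mathcal J$.

**Stage 3 (directions and central links).** We use *working coordinates* for the factor. In these, for each $a\le d$, $u_a$ is the $a$th coordinate vector, $F_a(-1)=1/3$ and $F_a(1)=2/3$.

For $w\in Q=[1/3,2/3]^d$, put $\varphi_a=F_a^{-1}$, $\varphi(w)=(\varphi_a(w_a))_{a\le d}$ and $q_j(w)=P_j\{\varphi(w)\}$. Let $\widehat q_j$ be the polynomial of degree $\lceil1/h\rceil$ in each variable that interpolates $\widehat P_j(\{1,\ldots,d\},w)$ on the Chebyshev grid of $Q$.

Let $w^\circ$ be the centre of $Q$. For each $a\le d$, choose $b\le d$ with $b\ne a$. Let $\widehat r_a(t)$ be the ratio $\partial_a\widehat q_{d+1}/\partial_b\widehat q_{d+1}$, evaluated at $w^\circ$ with its $a$th coordinate replaced by $t$. Define
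$$\widehat\varphi_a(t)=-1+2\frac{\int_{1/3}^t\widehat r_a}{\int_{1/3}^{2/3}\widehat r_a},\qquad\widehat u_j\propto\Big(\frac{\partial_a\widehat q_j(w^\circ)}{\widehat\varphi_a'(1/2)}\Big)_{a\le d},\qquad\widetilde F_j(t)=\widehat q_j\{\widehat\varphi^{-1}(t\widehat u_j)\}.\tag{5}$$
Here $\widehat u_j$ is scaled to unit length, and $\widetilde F_j$ is defined for $|t|\le1$.

**Stage 4 (tails).** Let $\mathcal X=(n^{-1}\mathbb Z)^d\cap\mathbb B(0,R)$. For $x\in\mathcal X$, put $\mathcal J_x=\{j\in\mathcal J:|\widehat u_j^\top x|\le1/2\}$. Choose $d$ features $A_x\subset\mathcal J_x$ whose estimated directions form a matrix with smallest singular value at least $R^{-2}$. Set $w_x=(\widetilde F_a(\widehat u_a^\top x))_{a\in A_x}$.

Let $j\in\mathcal J$, and let $t\in n^{-1}\mathbb Z$ with $|t|\le R/2$. Among the $x\in\mathcal X$ with $|\widehat u_j^\top x-t|\le\sqrt d/n$, choose one that maximizes $N=N(A_x,w_x)$. Put $\widehat F_j(t)=\widehat P_j(A_x,w_x)$ if
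$$N\ge h^{-2}\quad\text{and}\quad|\widehat P_j(A_x,w_x)-I(t>0)|>1/(hN),\tag{6}$$
and put $\widehat F_j(t)=I(t>0)$ otherwise. Substitute $\widehat F_j$ into the Riemann sums for
$$E\xi_{ij}=\int\{I(t>0)-F_j(t)\}\,dt,\qquad E\xi_{ij}^2=\int2t\{I(t>0)-F_j(t)\}\,dt.\tag{7}$$
Let $\widehat v_j$ be the positive part of the resulting variance.

**Stage 5 (factor covariance).** For each cell with $n_\ell\ge\sqrt n$, choose $x_\ell\in\mathcal X$ and a probability measure $\nu_\ell$ on $\mathcal X\cap\mathbb B(x_\ell,h)$ to minimize
$$\max_{S\subset\mathcal J_{x_\ell},\,|S|\le s}\Big|\int\prod_{j\in S}\widetilde F_j(\widehat u_j^\top y)\,d\nu_\ell(y)-M_\ell(S)\Big|.\tag{8}$$
Let $\widehat m$ and $\widehat V$ be the mean and covariance of the mixture of the $\nu_\ell$ with weights proportional to $n_\ell$. Substituting $\widehat u_j$, $\widehat v_j$ and $\widehat V$ into (3) gives $\widehat\Gamma=(\widehat\gamma_{jk})$. If any stage is undefined, set $\widehat\Gamma=0$.

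For fixed $d$ and $\kappa$, the procedure solves polynomially many linear programs of polynomial size. The one-dimensional integrals and inverses in (5) are needed only to accuracy $1/n$. The running time is therefore polynomial in $n$ and $p$.

### 2.4. The Optimal Rate of Convergence

The following conditions involve fixed constants $\alpha,\beta>0$ and $L,L_1,L_2,\ldots\ge1$. They refer to the standardized model (1).

**(C1) (Factors)** The density of $Z_i$ satisfies $g(z)\ge L^{-1}\exp(-\beta\|z\|^\alpha)$, and $E\exp(\|Z_i\|^{1/L})\le L$.

**(C2) (Errors)** For all $j$ and all integers $r\ge1$, $|F_j^{(r)}|\le L_r$ on $\mathbb R$ and $F_j'\ge1/L_r$ on $[-r,r]$. Moreover, for some $\theta_j\in[1/L,L]$,
$$P(|\xi_{ij}|>t)\le L\exp\{-\theta_j\beta(t-L)_+^\alpha\}\quad\text{for all }t\ge0.\tag{9}$$

**(C3) (Directions)** Any $d$ of $u_1,\ldots,u_{d+1}$ have determinant at least $1/L$ in absolute value. For every unit vector $u$ and every $r\in[p^{-1/(2d)},1]$, at least $pr^{d-1}/L$ directions lie within distance $r$ of $u$.

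**(C4) (Dimension)** $n^{1/L}\le p\le\exp\{(\log n)^L\}$.

Conditions (C1) and (C2) permit skewed and multimodal laws. The number $\theta_j$ measures how light the error tail is relative to the factor tail. Condition (C3) holds with probability close to one, for large $L$, if the directions are drawn independently from a density bounded below on the sphere. Condition (C4) covers both $p\ll\sqrt n$ and $p\gg n$.

Define
$$\rho_j=\min\{\theta_j/(1+\theta_j),\,1/2\}.$$
The next theorem, proved in Appendix A.2, shows that the estimator attains these exponents without knowing $\alpha$, $\beta$ or $\theta_j$.

**Theorem 2.** *Assume (C1)–(C4), and let $0<\kappa<\min\{1/(6L),1/(4d+6)\}$.*

1. *With probability tending to one, uniformly over models with the given constants,*
$$|\widehat\gamma_{jk}-\gamma_{jk}|\le n^{(2d+3)\kappa-\min(\rho_j,\rho_k)}\quad\text{for all }1\le j,k\le p.$$
2. *If (9) is replaced by $E|\xi_{ij}|^3\le L$, then $\max_{j,k}|\widehat\gamma_{jk}-\gamma_{jk}|\to0$ in probability.*

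Part 2 covers, for example, logistic errors with normal factors.

Now take the probit model of Shi et al. (2024), with bounded $c_j$ and with $\lambda_j$ bounded away from 0 and 1. It satisfies (C1) and (C2) with
$$\alpha=2,\qquad\beta=1/2,\qquad\theta_j=\lambda_j/(1-\lambda_j),$$
so that $\rho_j=\min(\lambda_j,1/2)$. The following result, proved in Appendix A.3, shows that this exponent cannot be improved.

**Theorem 3.** *Consider such probit models under (C3) and (C4). Let $j\ne k$ be features whose parameters do not depend on $n$, with $\sigma_{jk}\ne0$. For every $\epsilon>0$ there are alternative models with the following properties for all large $n$.*

1. *In (2), only the density of $\xi_{ij}$ or of $\xi_{ik}$ is changed, by a factor between $1/2$ and $2$. Conditions (C1)–(C4) hold with the same $\alpha,\beta,\theta_1,\ldots,\theta_p$ and larger fixed constants.*
2. *The total variation distance between the two laws of $(Y_i,Z_i)_{i\le n}$ tends to zero.*
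3. *The two values of $\sigma_{jk}$ differ by at least $2n^{-\min(\lambda_j,\lambda_k,1/2)-\epsilon}$.*

*Hence, under one of the two models, any estimator errs by at least $n^{-\min(\lambda_j,\lambda_k,1/2)-\epsilon}$ with probability at least $1/2-o(1)$.*

Since $\kappa$ and $\epsilon$ are arbitrary, the minimax exponent over this class is exactly $\min(\lambda_j,\lambda_k,1/2)$. The tetrachoric estimator has exponent $1/2$ under normality. When a communality is below one half, its extra precision thus depends on the assumed shape of tails that the data barely reach.

### 2.5. Loadings, Error Variances and Latent Factors

Let $\widehat B$ contain the $d$ leading eigenvectors of $\widehat\Gamma$, and put $\widehat\tau_j^2=1-\widehat\gamma_{jj}$. Write $\mathcal D(B,\widehat B)=\operatorname{tr}(H_B-H_{\widehat B})^2$, where $H_B$ is the projection onto the column space of $B$. For a subject $i$ in a cell $\ell$ used in Stage 5, estimate $b_j^\top Z_i$ by
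$$\widehat\chi_{ij}=\widehat u_j^\top(x_\ell-\widehat m)/(\widehat u_j^\top\widehat V\widehat u_j+\widehat v_j)^{1/2},$$
using a run with $j\in\mathcal J$. Appendix A.4 shows that these remaining targets of Shi et al. (2024) are also recovered without normality.

**Theorem 4.** *Assume the conditions of Theorem 2(1) and $(2d+3)\kappa<1/(L+1)$. Put $\Delta=n^{(2d+3)\kappa-\min_j\rho_j}$. With probability tending to one, $\mathcal D(B,\widehat B)\le C\Delta^2$ and $\max_j|\widehat\tau_j^2-\tau_j^2|\le\Delta$. On the same event, $\max_j|\widehat\chi_{ij}-b_j^\top Z_i|\le n^{o(1)}(h+\Delta)$ for all but $o(n)$ subjects.*

## 3. Conclusions

With several factors and diverse loadings, the latent correlations of binary data can be learned without a parametric law for any latent variable. At the probit model, the cost of this freedom is governed by the communalities.

Several questions remain. The two bounds match in the exponent only, and we have not proved exact root-$n$ inference for communalities above one half. The upper bound needs smooth error laws and directions that cover the sphere. Theorem 1 needs neither, and the optimal rate for nonnegative loadings is open. Finally, the running time is a polynomial of high degree. We report no numerical study, and a practical version of the estimator is still to be developed.

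## Appendix A. Proof of the Main Theoretical Results

### Appendix A.1. Proof of Theorem 1

The proof has three steps. We recover the response probabilities, solve a functional equation, and then treat isolated features. The subject index is omitted.

**Step 1.** Suppose $(u_j,F_j)\to(u^*,F^*)$ along a subsequence. By the strong law conditional on $Z$, the averages of $Y_j$ along this subsequence converge almost surely to $F^*(u^{*\top}Z)$. Regularity supplies $d$ such limits with independent directions and strictly increasing links. Hence $Z$ is almost surely a tail-measurable function of $Y=(Y_j)_{j\ge1}$.

Conversely, Kolmogorov's zero–one law conditional on $Z$ shows that every tail event agrees almost surely with an event in $\sigma(Z)$. Thus $F_j(u_j^\top Z)$ is the conditional expectation of $Y_j$ given the tail $\sigma$-field.

Mark by bars a second regular model with the same law of $Y$. Realize both factors as functions of the same $Y$. Then, almost surely,
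$$\bar u_j^\top\bar Z=T_j(u_j^\top Z),$$
where $T_j=\bar F_j^{-1}\circ F_j$ is an increasing homeomorphism of $\mathbb R$.

**Step 2.** If $(u_k)_{k\in S}$ is linearly independent, then $(u_k^\top Z)_{k\in S}$ has full support. So does $(\bar u_k^\top\bar Z)_{k\in S}$, and therefore $(\bar u_k)_{k\in S}$ is independent. By symmetry, $\bar d=d$.

Let $j$ be non-isolated. Choose a basis $(u_k)_{k\in S}$ of directions not parallel to $u_j$. Write $u_j=\sum_{k\in S}a_ku_k$ and $\bar u_j=\sum_{k\in S}\bar a_k\bar u_k$. At least two $a_k$ are nonzero. Full support and continuity give
$$T_j\Big(\sum_{k\in S}a_kx_k\Big)=\sum_{k\in S}\bar a_kT_k(x_k)\quad\text{for all }x\in\mathbb R^S.$$
Take a mixed difference in two coordinates with $a_k\ne0$. This gives
$$T_j(t+x+y)-T_j(t+x)-T_j(t+y)+T_j(t)=0$$
for all $t,x,y$. Being continuous, $T_j$ is affine. Both indices have mean zero and variance one, so $T_j$ is the identity.

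Consequently $\bar F_j=F_j$ and $\bar u_j^\top\bar Z=u_j^\top Z$. Now $e_j$ is the standardized version of $u_j^\top Z-\xi_j$, and $\lambda_j=1/(1+v_j)$. Since $Z,\xi_1,\xi_2,\ldots$ are independent, part 1 follows.

**Step 3.** Put $X=u_j^\top Z$. The variables $X$ and $\xi_j$ have the same law exactly when $F_j(X)$ is uniform. By Step 1 this property is identified, and it implies $\lambda_j=1/2$.

For the converse, let $j$ be isolated. The directions not parallel to $u_j$ span a hyperplane. Use $X$ and the projection of $Z$ onto that hyperplane as factor coordinates. Let $T(x)=x+\eta\psi(x)$, where $\psi$ is smooth with compact support and $|\eta|$ is small. Replace $X$ by $T(X)$. Replace $\xi_k$ by $T(\xi_k)$ if $u_k=u_j$, and by $-T(-\xi_k)$ if $u_k=-u_j$.

No response changes, and the model is regular after standardization. Its $j$th communality is
$$\operatorname{var}T(X)/\{\operatorname{var}T(X)+\operatorname{var}T(\xi_j)\}.$$
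If $\lambda_j$ is identified, then $\operatorname{var}T(\xi_j)=v_j\operatorname{var}T(X)$ for all small $\eta$. The coefficient of $\eta^2$ gives $\operatorname{var}\psi(\xi_j)=v_j\operatorname{var}\psi(X)$.

By dominated convergence, this identity extends to indicators of bounded intervals. Sum it over a partition of a bounded interval $J$ and let the mesh tend to zero. Both laws are atomless, so $P(\xi_j\in J)=v_jP(X\in J)$. Letting $J$ increase to $\mathbb R$ gives $v_j=1$, and the two laws agree. ∎

### Appendix A.2. Proof of Theorem 2

The proof has seven steps. Step 1 fixes an event on which the rest of the argument is deterministic. Steps 2 and 3 analyse the synthetic subjects. Steps 4–6 estimate $u_j$, $v_j$ and $V$. Step 7 concludes.

It suffices to treat one run. We use the working coordinates and keep the symbols $Z_i,u_j,\xi_{ij},F_j,g$ for the transformed objects. By Appendix B.1, the change of coordinates and its inverse have bounded coefficients.

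Write $a\lesssim b$ if $a\le n^{o(1)}b$, where the $o(1)$ depends only on $d$, $\kappa$ and the constants in the conditions. Every fixed power of $R$ is $\lesssim1$. The letters $c,C$ denote positive constants, and $n$ is large. Put
$$\delta=h^{-2d-2}n^{-1/2},\qquad P_S=\prod_{j\in S}P_j.$$
Our choices give $\delta\le h$ and $h^s\le1/n$. Let $\mu_\ell$ be the empirical law of the factors in cell $\ell$.

For a set $A$ of $d$ features, let $U_A$ have rows $u_a^\top$, $a\in A$. Call $A$ a *chart at $x$* if $\max_{a\in A}|u_a^\top x|\le1$ and $\sigma_{\min}(U_A)\ge R^{-3}$. Each $F_a$ is strictly increasing, with derivative bounded below on $[-2,2]$. This gives an inversion property.

**(I)** If $A$ is a chart at $x$ and $\max_{a\in A}|w_a-P_a(x)|\le\eta\le c$, then exactly one $y$ satisfies $P_a(y)=w_a$ for all $a\in A$, and $\|y-x\|\lesssim\eta$.

**Step 1.** Appendix B.2 shows that the following hold with probability tending to one.

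- **(E1)** All $\|Z_i\|\le R/2$. The first two sample moments of the non-reference factors have error $\lesssim n^{-1/2}$. Every ball of probability $q\ge R/n$ contains at least $nq/4$ of these factors.
- **(E2)** For every $\|x\|\le2R$, the set $\mathcal J$ contains $s+d$ disjoint $d$-element sets $A$ with $\max_{a\in A}|u_a^\top x|\le1/4$ and $\sigma_{\min}(U_A)\ge1/(20R)$.
- **(E3)** For all non-reference subjects $i,i'$,
$$\min(\|Z_i-Z_{i'}\|,1)\lesssim\|W_i-W_{i'}\|_\infty+h^3,\qquad\|W_i-W_{i'}\|_\infty\le C\|Z_i-Z_{i'}\|+2h^3.$$
- **(E4)** For every cell and every $S\subset\mathcal J$ with $|S|\le s$, we have $|M_\ell(S)-\int P_S\,d\mu_\ell|\le R/\sqrt{n_\ell}$. Moreover, for $j\in\mathcal J$ and $m=\int P_j\,d\mu_\ell$,
$$|M_\ell(\{j\})-m|\le R\{\sqrt{m(1-m)/n_\ell}+1/n_\ell\}.$$

By (E3), each $\mu_\ell$ has support of diameter $\lesssim h^2$, and the factors of distinct centres are $ch^2$-separated. By (E1), the number of cells is therefore $\lesssim h^{-2d}$.

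**Step 2.** We show that mixed moments control all smooth functions. Let $A\subset\mathcal J$ be a chart at $x$, with $\|x\|\le2R$. Let $\mu$ be a signed measure of total variation $\lesssim1$, supported within distance $\lesssim h$ of $x$. Suppose that, for some $\eta\ge1/n$,
$$\Big|\int\{P_a-P_a(x)\}P_S\,d\mu\Big|\lesssim\eta\tag{10}$$
for all $a\in A$ and all $S\subset\{j\in\mathcal J\setminus A:|u_j^\top x|\le1/4\}$ with $|S|<s$. We claim that every smooth $H$ satisfies
$$\Big|\int\{H-H(x)\}\,d\mu\Big|\lesssim\eta\,\|H\|_{C^s(\mathbb B(x,1))}.\tag{11}$$

Put $D_a=P_a-P_a(x)$. For a feature $a$ in any chart at $x$, we have $D_a(y)=k_a(y)\,u_a^\top(y-x)$, where
$$k_a(y)=\int_0^1F_a'\{u_a^\top x+tu_a^\top(y-x)\}\,dt.$$
On $\mathbb B(x,1)$, the function $k_a$ is bounded below and has bounded derivatives. Insert $y-x=U_A^{-1}(D_a(y)/k_a(y))_{a\in A}$ into
$$H(y)-H(x)=(y-x)^\top\int_0^1\nabla H\{x+t(y-x)\}\,dt.$$
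This gives, on that ball,
$$H=H(x)+\sum_{a\in A}D_aH_a,\qquad\|H_a\|_{C^{r-1}}\lesssim\|H\|_{C^r}\quad(1\le r\le s).$$

By (E2), we can choose charts $A_2,\ldots,A_s$ at $x$ that are disjoint from each other and from $A_1=A$, and whose features satisfy $|u_j^\top x|\le1/4$. Expand each $H_a$ using $A_2$, expand the new coefficients using $A_3$, and continue. The result is
$$H-H(x)=\sum_{r=1}^{s-1}\ \sum_{a_1,\ldots,a_r}H_{a_1\cdots a_r}(x)\prod_{l=1}^rD_{a_l}+\sum_{a_1,\ldots,a_s}H_{a_1\cdots a_s}\prod_{l=1}^sD_{a_l},$$
where $a_l\in A_l$ and all coefficients are $\lesssim\|H\|_{C^s}$ in absolute value.

The features in each product are distinct. Multiplying out the factors with $l\ge2$ therefore bounds the integral of the first sum through (10). The integral of the last sum is $\lesssim h^s\|H\|_{C^s}\le\eta\|H\|_{C^s}$. This proves (11).

**Step 3.** Let $A\subset\mathcal J$ be a chart at $x$, with $\|x\|\le2R$. Put $w=(P_a(x))_{a\in A}$ and $N=N(A,w)$. We prove two statements.

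(a) If $g\ge g_*$ on $\mathbb B(x,1/2)$, then
$$N\gtrsim nh^{4d}g_*.\tag{12}$$

(b) Suppose $N\ge h^{-2}$ and $|P_j-\iota|\le\pi$ on $\mathbb B(x,1)$, where $j\in\mathcal J$, $\iota\in\{0,1\}$ and $\pi\in[1/n,1]$. Then
$$|\widehat P_j(A,w)-P_j(x)|\lesssim\sqrt{\pi/N}+1/N.\tag{13}$$

*Step 3.1.* Statement (a) is trivial if $nh^{2d}g_*<R^2$, because $N\ge1$. Otherwise consider the nodes $\zeta\in\{0,1,\ldots\}^d$ with $\|\zeta\|_1<s$. Polynomials of degree below $s$ interpolate uniquely on these nodes.

By (E1), the ball $\mathbb B(x+h\zeta,h^2)$ contains at least $cnh^{2d}g_*$ non-reference factors. As there are $\lesssim h^{-2d}$ cells, this ball meets a cell $\ell(\zeta)$ of size $\gtrsim nh^{4d}g_*$. Let $N_0$ be the smallest of these sizes.

In the variable $(y-x)/h$, the measure $\mu_{\ell(\zeta)}$ is supported within $o(1)$ of $\zeta$. The matrix of moments of degree below $s$ of these measures thus converges to a fixed invertible Vandermonde matrix. Hence there are bounded weights with
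$$\sum_\zeta\omega_{\ell(\zeta)}\int H\,d\mu_{\ell(\zeta)}=H(x)$$
for all polynomials $H$ of degree below $s$. They sum to one, and by (E3) their centres are within $Ch\le Rh$ of each other.

Each function $(P_a-w_a)P_S$ vanishes at $x$ and has bounded $C^s$ norm. By Taylor's theorem and (E4), the last expression in (4) is at most $Ch^s+CR/\sqrt{N_0}\le R^2/\sqrt{N_0}$. So $N_0$ is feasible, which proves (a).

*Step 3.2.* Let $\mu=\sum_\ell\omega_\ell\mu_\ell$ for the selected weights. It has mass one and total variation at most $R$. By (E3), its support has diameter $\lesssim h$. By (4) and (E4), it satisfies (10) with $\eta=N^{-1/2}\le h$.

Taking $S=\emptyset$ shows that $|P_a(y)-w_a|\lesssim h$ for every $y$ in the support. By (I), the support is within distance $\lesssim h$ of $x$. Thus (11) applies.

We use the Landau–Kolmogorov inequality (DeVore and Lorentz, 1993). On an interval of length two, it states that
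$$\|f^{(r)}\|_\infty\le C_k\|f\|_\infty^{1-r/k}\|f\|_{C^k}^{r/k}\quad(r\le k).$$
Applied to $F_j-\iota$, it gives $\|P_j-\iota\|_{C^s(\mathbb B(x,1))}\le C_k\pi n^{s/k}$ for every fixed $k\ge s$. This norm is therefore $\lesssim\pi$, and (11) yields
$$\Big|\int P_j\,d\mu-P_j(x)\Big|\lesssim\pi/\sqrt N\le\sqrt{\pi/N}.$$
Every cell with nonzero weight has $n_\ell\ge N$ and $m(1-m)\le\pi$ in (E4). Hence $|\widehat P_j(A,w)-\int P_j\,d\mu|\le R^2(\sqrt{\pi/N}+1/N)$, and (b) follows.

**Step 4.** For $w\in Q$, the set $\{1,\ldots,d\}$ is a chart at $\varphi(w)\in[-1,1]^d$. The density is bounded below near this cube. By (12), $N\gtrsim nh^{4d}$, so $N\ge h^{-2}$ because $(4d+2)\kappa<1$. Then (13) with $\pi=1$ shows that the interpolated values have error $\lesssim h^{-2d}n^{-1/2}$.

Tensor Chebyshev interpolation of degree $K$ has operator norm $O(\log^dK)$. By Markov's inequality, differentiating such a polynomial increases its maximum by a factor $O(K^2)$. For a function with bounded derivatives of all orders, such as $q_j$, the $C^1$ interpolation error is $O(K^{-r})$ for every $r$ (DeVore and Lorentz, 1993). Therefore
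$$\|\widehat q_j-q_j\|_{C^1(Q)}\lesssim\delta.$$

The chain rule gives
$$\partial_aq_j(w)=F_j'\{u_j^\top\varphi(w)\}\,u_{ja}\,\varphi_a'(w_a).$$
The first and last factors lie between positive constants. By (C3), so does $|u_{d+1,a}|$. Thus the population version of $\widehat r_a(t)$ is a constant multiple of $\varphi_a'(t)$, with a multiplier bounded away from zero and infinity in absolute value.

Since $\varphi_a(1/3)=-1$ and $\varphi_a(2/3)=1$, the population versions of (5) are exactly $\varphi_a$, $u_j$ and $F_j$. All denominators are bounded away from zero. Hence $\|\widehat\varphi_a-\varphi_a\|_{C^1}\lesssim\delta$, and $\widehat\varphi_a$ is an increasing bijection onto $[-1,1]$. It follows that
$$\max_{j\in\mathcal J}\Big\{\|\widehat u_j-u_j\|+\sup_{|t|\le1}|\widetilde F_j(t)-F_j(t)|\Big\}\lesssim\delta.\tag{14}$$

**Step 5.** By (E2) and (14), $A_x$ exists for every $x\in\mathcal X$ and is a chart at every point within $1/4$ of $x$. By (I) and (14), there is a point $x^\circ$ with $\|x^\circ-x\|\lesssim\delta$ whose response probabilities on $A_x$ are exactly $w_x$. Step 3 applies at $x^\circ$. The dependence of $A_x$ and $w_x$ on the data is harmless, because Step 3 holds for all charts and points at once.

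Fix $j$ and a grid value $t$. Put $\iota=I(t>0)$ and
$$\pi=\max\Big\{1/n,\ \sup_{|y-t|\le2}|F_j(y)-\iota|\Big\}.$$
For the selected $x$ we have $|u_j^\top x^\circ-t|\lesssim\delta$. Hence $|P_j(x^\circ)-F_j(t)|\lesssim\delta$, and $|P_j-\iota|\le\pi$ on $\mathbb B(x^\circ,1)$.

If (6) holds, then (13) gives $1/(hN)\lesssim\pi+1/N$. This forces $\pi N\ge1$. So $|\widehat F_j(t)-P_j(x^\circ)|\lesssim\sqrt{\pi/N}\le\pi$.

If (6) fails, this error equals $|P_j(x^\circ)-\iota|\le\pi$. It is also $\lesssim h^{-2}/N+\sqrt{\pi/N}$, trivially when $N<h^{-2}$ and by (13) otherwise. Since $\min(\pi,h^{-2}/N)\le h^{-1}\sqrt{\pi/N}$, both cases give
$$|\widehat F_j(t)-F_j(t)|\lesssim\delta+h^{-1}\min\{\pi,\sqrt{\pi/N}\}.\tag{15}$$

We claim that the minimum in (15) is $\lesssim h^{-2d}n^{-\rho_j}$. This is clear if $\pi\le n^{-\rho_j}$, so assume otherwise. Appendix B.3 provides a point $x_t$ with
$$u_j^\top x_t=t,\qquad\|x_t\|\le(\log n)^C,\qquad g\gtrsim\pi^{1/\theta_j}\ \text{ on }\mathbb B(x_t,1).\tag{16}$$
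Project $x_t$ onto the hyperplane $\widehat u_j^\top x=t$ and round to $\mathcal X$. This gives an admissible point within $\lesssim\delta$ of $x_t$. Because the selected point maximizes $N$, (12) yields $N\gtrsim nh^{4d}\pi^{1/\theta_j}$. Thus
$$\sqrt{\pi/N}\lesssim h^{-2d}n^{-1/2}\pi^{(1-1/\theta_j)/2}.$$
If $\theta_j\ge1$, the last factor is at most one. If $\theta_j<1$, then $\pi>n^{-\theta_j/(1+\theta_j)}$ bounds the right side by $h^{-2d}n^{-\theta_j/(1+\theta_j)}$. This proves the claim.

Consequently $|\widehat F_j(t)-F_j(t)|\lesssim h^{-2d-2}n^{-\rho_j}$ on the whole grid. In (7), the range $|t|>R/2$ contributes $O(1/n)$ by (9), and discretization contributes $\lesssim1/n$. Therefore
$$|\widehat v_j-v_j|\lesssim h^{-2d-2}n^{-\rho_j}.\tag{17}$$

**Step 6.** Consider a cell with $n_\ell\ge\sqrt n$, and put $\eta_\ell=\delta+n_\ell^{-1/2}\le2h$. Rounding $\mu_\ell$ to $\mathcal X$ gives an admissible measure in (8), since its support has diameter $\lesssim h^2$. By (E4) and (14), its objective value is $\lesssim\eta_\ell$. The minimizer therefore satisfies
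$$\Big|\int P_S\,d(\nu_\ell-\mu_\ell)\Big|\lesssim\eta_\ell\quad\text{for }S\subset\mathcal J_{x_\ell},\ |S|\le s.$$

Taking $S=\{a\}$ with $a\in A_{x_\ell}$ shows that $|P_a(y)-P_a(x_\ell)|\lesssim h$ on the support of $\mu_\ell$. By (I),
$$\|Z_i-x_\ell\|\lesssim h\quad\text{for every subject }i\text{ in cell }\ell.\tag{18}$$
By (14), every $j\in\mathcal J$ with $|u_j^\top x_\ell|\le1/4$ belongs to $\mathcal J_{x_\ell}$. So Step 2 applies to $\nu_\ell-\mu_\ell$, which has mass zero. Taking for $H$ the coordinates and their products shows that the first two moments of $\nu_\ell$ and $\mu_\ell$ differ by $\lesssim\eta_\ell$.

By the Cauchy–Schwarz inequality, $\sum_\ell(n_\ell/n)\eta_\ell\lesssim\delta+h^{-d}n^{-1/2}\lesssim\delta$. The omitted cells contain a fraction $\lesssim h^{-2d}n^{-1/2}$ of the subjects, whose factors have norm at most $R$. With (E1), we obtain
$$\|\widehat m-EZ_i\|+\|\widehat V-V\|\lesssim\delta.\tag{19}$$

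**Step 7.** The eigenvalues of $V$ lie between positive constants. Substituting (14), (17) and (19) into (3) gives
$$|\widehat\gamma_{jk}-\gamma_{jk}|\lesssim n^{(2d+2)\kappa-\min(\rho_j,\rho_k)},$$
which proves part 1.

For part 2, note that (9) was used only in Appendix B.1, where a third moment suffices, and after (15). Whenever $N\ge h^{-2}$, (6) and (13) give $|\widehat F_j(t)-F_j(t)|\lesssim h$. If $|t|\le\log\log n$, then $g\gtrsim1$ on $\mathbb B(tu_j,1)$, so (12) ensures $N\ge h^{-2}$. When $N<h^{-2}$, we therefore have $|t|>\log\log n$, and the error is $|I(t>0)-F_j(t)|\le C|t|^{-3}$.

Summing in (7) gives $\max_j|\widehat v_j-v_j|\le n^{o(1)}h+C/\log\log n\to0$. Together with (14) and (19), this proves part 2. ∎

### Appendix A.3. Proof of Theorem 3

We first construct a perturbation and then choose its location and size.

**Step 1.** Assume $\lambda_j\le\lambda_k$, and put $m=E\xi_{ij}$. Let $\psi\ge0$ be smooth and supported in $[0,1]$, with integral one. For $T\ge m+1$, replace $F_j$ by
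$$F_j^*(t)=F_j(t)+a\psi(t-T),\qquad0<a\le a_T:=\frac{\min_{[T,T+1]}F_j'}{2\|\psi'\|_\infty}.$$
This is a distribution function with property 1. Integration by parts gives
$$\int(t-m)^2\,dF_j^*(t)=v_j-2a\int(t-m)\psi(t-T)\,dt\le v_j-2a.$$
The variance thus falls by at least $2a$. Since $\sigma_{jk}=u_j^\top u_k\{(1+v_j)(1+v_k)\}^{-1/2}\ne0$, the latent correlation changes by at least $ca$.

Only the conditional law of $Y_{ij}$ given $Z_i$ is altered. With $X\sim N(0,1)$, the chi-square divergence for one pair $(Y_i,Z_i)$ is
$$\chi^2=a^2E\frac{\psi^2(X-T)}{F_j(X)\{1-F_j(X)\}}.$$
By Pinsker's inequality, the total variation distance for $n$ pairs is at most $(n\chi^2/2)^{1/2}$.

**Step 2.** If $\lambda_j>1/2$, take $T=m+1$ and $a=n^{-1/2-\epsilon/2}$. Then $n\chi^2=O(n^{-\epsilon})$.

If $\lambda_j\le1/2$, take $T=\{2(1+\epsilon)\log n/(1+\theta_j)\}^{1/2}$ and $a=a_T$. On $[T,T+1]$, both $F_j'$ and $1-F_j$ equal $\exp\{-\theta_jT^2/2+O(T)\}$. Hence
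$$\chi^2\le\exp\{-(1+\theta_j)T^2/2+O(T)\}=n^{-1-\epsilon+o(1)},\qquad a=n^{-(1+\epsilon)\lambda_j+o(1)}.$$

In both cases $n\chi^2\to0$ and $a\ge n^{-\min(\lambda_j,1/2)-\epsilon/2+o(1)}$. This proves properties 2 and 3. Finally, an estimator cannot be closer than half the gap to both values of $\sigma_{jk}$. Its two error probabilities therefore sum to at least $1-o(1)$. ∎

### Appendix A.4. Proof of Theorem 4

We work on the event of Appendix A.2, where $\max_{j,k}|\widehat\gamma_{jk}-\gamma_{jk}|\le\Delta$. The bound for $\widehat\tau_j^2$ is immediate.

By (9), the $v_j$ are bounded, so $\lambda_j\ge c$. Condition (C3) then shows that the $d$th eigenvalue of $\Gamma$ is at least $cp$. The next eigenvalue is zero, and $\|\widehat\Gamma-\Gamma\|\le p\Delta$. The Davis–Kahan bound of Yu, Wang and Samworth (2015) states that $\mathcal D(B,\widehat B)$ is at most $8d\|\widehat\Gamma-\Gamma\|^2$ divided by the squared eigengap. Hence $\mathcal D(B,\widehat B)\le C\Delta^2$.

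In working coordinates, the common component equals $u_j^\top(Z_i-EZ_i)/(u_j^\top Vu_j+v_j)^{1/2}$. The bound for $\widehat\chi_{ij}$ follows from (14) and (17)–(19). The references and the omitted cells of the three runs contain $\lesssim h^{-2d}\sqrt n$ subjects, which is $o(n)$. ∎

## Appendix B. Verification Details

### Appendix B.1. The Working Coordinates

In the original model, put $t_a^-=F_a^{-1}(1/3)$ and $t_a^+=F_a^{-1}(2/3)$ for $a\le d$. These quantiles are bounded, by (9) or by the third-moment bound. Also $t_a^+-t_a^-\ge1/(3L_1)$. The $a$th working coordinate is
$$(2u_a^\top Z_i-t_a^+-t_a^-)/(t_a^+-t_a^-).$$
By (C3), this affine map and its inverse have bounded coefficients.

Each $\xi_{ij}$ is transformed by an increasing affine map with bounded coefficients and bounded inverse slope. The directions are transformed by a bi-Lipschitz map of the sphere. The derivative bounds, the local lower bounds on $F_j'$ and $g$, the general position of the first $d+1$ directions, and the counts in (C3) therefore persist with new constants.

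### Appendix B.2. Verification of (E1)–(E4)

**Part 1.** The bound on $\max_i\|Z_i\|$ follows from (C1) and a union bound. The moment bound follows from Chebyshev's inequality.

For the ball counts, we use the relative deviation inequality for Vapnik–Chervonenkis classes (Vapnik, 1998). For the empirical law $G_m$ of $m$ independent draws from $G$, it states that, with probability tending to one,
$$G(D)-G_m(D)\le C\{G(D)\log m/m\}^{1/2}\quad\text{for all balls }D.$$
Since $R/\log n\to\infty$, this proves (E1). Applied to the references, it also shows that every point of $\mathbb B(0,1)$ is within $n^{-1/(4d)}$ of a reference factor.

**Part 2.** By (C3) and (C4), every spherical cap of radius $R^{-2}/2$ contains $\gtrsim p$ directions. Apply a Chernoff bound to a net of $\lesssim1$ such caps. With probability tending to one, every cap of radius $R^{-2}$ then contains $\gtrsim p$ directions from each of the three groups.

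Given $\|x\|\le2R$, take an orthonormal basis $o_1,\ldots,o_d$ such that $x$ is a multiple of $o_d$. Put
$$a_k=o_k\quad(k<d),\qquad a_d=\frac{o_1+o_d/(10R)}{\|o_1+o_d/(10R)\|}.$$
Then $|a_k^\top x|\le1/5$, and the matrix with these rows has smallest singular value at least $1/(15R)$. The caps of radius $R^{-2}$ around the $a_k$ are disjoint. Any choice of one direction from each cap satisfies the two inequalities in (E2). This proves (E2).

**Part 3.** Put $K(z,y)=|\mathcal G|^{-1}\sum_{j\in\mathcal G}P_j(z)P_j(y)$. Given the factors, the $r$th entry of $W_i$ is an average of independent binary variables with mean $K(Z_i,Z_r)$. Since $\kappa<1/(6L)$, Hoeffding's inequality shows that all these entries are within $h^3$ of their means with probability tending to one. The second inequality in (E3) follows because $K$ is Lipschitz.

For the first inequality, take distinct $z,z'\in\mathbb B(0,R)$. Put $o=(z'-z)/\|z'-z\|$, $\varrho=\min(\|z'-z\|,1)$ and $D(y)=K(z',y)-K(z,y)$. Then
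$$D(o)-D(0)=\frac1{|\mathcal G|}\sum_{j\in\mathcal G}\{P_j(z')-P_j(z)\}\{P_j(o)-P_j(0)\}.$$
Both factors have the sign of $u_j^\top o$, so every summand is nonnegative.

Apply Part 2 with $x=z$. Some $a_k$ satisfies $|a_k^\top o|\ge1/(15\sqrt dR)$. Its cap contains $\gtrsim p$ features of $\mathcal G$, each with $|u_j^\top z|\le1/4$ and $|u_j^\top o|\ge c/R$. Each of them contributes at least $c\varrho/R^2$. Hence $|D|\gtrsim\varrho$ at $0$ or at $o$.

The function $D$ is $C\varrho$-Lipschitz. By Part 1, $|D(Z_r)|\gtrsim\varrho$ for some reference $r$. Taking $z=Z_i$ and $z'=Z_{i'}$ proves (E3).

**Part 4.** Condition on the groups, on all factors, and on the responses in $\mathcal G$. The cells are then fixed. For $S\subset\mathcal J$, the products $\prod_{j\in S}Y_{ij}$ are independent across $i$, with means $P_S(Z_i)$. For $S=\{j\}$, their average variance over a cell is at most $m(1-m)$ by concavity.

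By the inequalities of Hoeffding and Bernstein, each bound in (E4) fails with probability at most $2e^{-cR}$. There are at most $Cnp^s$ such bounds, and $\log(np^s)=o(R)$ by (C4). A union bound proves (E4).

### Appendix B.3. Verification of (16)

Let $t_0$ be the original value of the $j$th index that corresponds to $t$. By Appendix B.1 and (9), if $\pi>1/n$ then
$$\pi\le L\exp\{-\theta_j\beta(|t_0|-C)_+^\alpha\}.$$
In particular, $|t_0|\le C(\log n)^{1/\alpha}$.

Let $x_t$ be the point whose original coordinates are $t_0b_j/\|b_j\|$. It has the first two properties in (16). By (C1), the working density is at least $c\exp\{-\beta(|t_0|+C)^\alpha\}$ on $\mathbb B(x_t,1)$. On the stated range of $t_0$,
$$(|t_0|+C)^\alpha-(|t_0|-C)_+^\alpha=o(\log n).$$
Hence $g\gtrsim\pi^{1/\theta_j}$ on that ball, which proves (16).
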